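# An additive O(t) integrality gap for packing Steiner trees with t terminals in a square grid

Claude

*Autonomous unpublished manuscript*

We study the excess capacity that must be added to every edge of a square grid so that a given list of nets can be connected by Steiner trees. We prove that if each net has at most $t$ terminals, the LP-relaxation with one variable for each Steiner tree determines this excess up to an additive error $O(t)$. The error does not depend on the size of the grid, the number of nets or the capacities. The proof gives the existence of the routing, not a polynomial algorithm for finding it. We also show that on a cycle the error can be logarithmic with three terminals per net, so the result does not extend to all planar graphs.

Keywords: Steiner tree packing, global routing, integrality gap, discrepancy.

## 1. Introduction

This paper concerns the quality of linear programming bounds for global routing in circuit layout (see Lengauer [16]). Our terminology follows Chopra [6].

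We are given a graph $G=(V,E)$, capacities $c_e$ and *nets* $N_1,\dots,N_k\subseteq V$, whose nodes are called *terminals*. A *routing* $\Gamma$ assigns to each net a tree $T_i$ containing $N_i$. The *traffic* $U(\Gamma,e)$ counts the trees that use edge $e$. In *unconstrained global routing* (UGR), the primary objective is the excess capacity

$$u^*=\min_\Gamma\ \max_{e\in E}\ \max\{0,\ U(\Gamma,e)-c_e\}. \tag{1.1}$$

Chopra [6] compared four formulations of UGR and showed that the explicit one, with a variable for each tree, has the strongest LP-relaxation. He also computed bounds on $u^*$ for 24 instances on square grids, with up to 100 nets of at most ten terminals. His upper and lower bounds never differed by more than two. The comparison leaves open how far the strongest relaxation can be from $u^*$.

The classical answers grow with the instance. Randomized rounding, due to Raghavan and Thompson [22], has additive error $O(\sqrt{f_{\max}\log|V|}+\log|V|)$, where $f_{\max}$ is the largest fractional traffic. The rounding theorem of Karp et al. [14] has an error proportional to the number of edges in a tree. Rabani [21] obtained a constant multiplicative bound for the related problem of path coloring on the grid. Constant additive errors are known for two-terminal nets with special structure. Examples are terminals on one face of a planar graph [20], a common source [7], and cycles or outerplanar graphs [23, 1, 2].

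Our aim is to prove that on square grids the error is $O(t)$ when no net has more than $t$ terminals. The terminals may lie anywhere and the capacities are arbitrary.

Section 2 states the result and gives a lower bound for cycles. Section 3 develops three tools, which are combined into a rounding step in section 4. Section 5 repeats that step to obtain the routing. Section 6 lists open questions.

The $n\times n$ grid has node set $\{0,\dots,n-1\}^2$. *Distance* and *diameter* refer to the maximum norm. *Length* refers to a vector $d\in\mathbb R_+^E$, and $d(Q)$ is the total length of a subgraph $Q$. A path has no repeated node. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the absolute values of all entries.

## 2. The explicit formulation and its gap

### 2.1. THE EXPLICIT FORMULATION

We allow net $i$ to have a *width* $\delta_i\in(0,1]$. In UGR all widths are 1. A *fractional routing* gives each Steiner tree $T$ of net $i$ a value $z_{iT}\ge0$, with $\sum_T z_{iT}=1$. Its traffic is

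$$f_e=\sum_i\delta_i\sum_{T\ni e}z_{iT}. \tag{2.1}$$

Let $u_{LP}$ be the least $u\ge0$ for which some fractional routing has $f_e-u\le c_e$ on every edge.

### 2.2. THE GAP ON SQUARE GRIDS

**THEOREM 2.2.1**

There is an absolute constant $C$ with the following property. Let $G$ be the $n\times n$ grid, and let every net have at most $t$ terminals and width at most 1. For every fractional routing, there are Steiner trees $T_1,\dots,T_k$ such that

$$\sum_{i:\,e\in T_i}\delta_i\le f_e+Ct\qquad\text{for all }e\in E. \tag{2.2}$$

In particular, $u_{LP}\le u^*\le u_{LP}+Ct$ for every such instance of UGR.

The proof occupies sections 3 to 5. The trees it produces may use edges with $f_e=0$.

*Remark 2.2.1*

For fixed $t$, the value $u_{LP}$ can be computed in polynomial time [8, 10]. Thus $u^*$ can be estimated in polynomial time to within an additive constant.

For $t=2$, the theorem says that a feasible multicommodity flow in a square grid can be made unsplittable while exceeding the capacities by $O(1)$ times the largest demand. According to [2], outerplanar graphs were the only nontrivial class known to have this property for arbitrary demand pairs.

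For an $n'\times n$ grid with $n'\le n$, the error is $O(tn/n')$. To see this, apply the theorem in the $n\times n$ grid and fold the result back by reflections.

### 2.3. THE GAP ON CYCLES

The next example uses the three permutations of Newman et al. [19] (see also Franks [9]). We include the estimate for them that we need.

**PROPOSITION 2.3.1**

For $m=3^s$, there is an instance of UGR on a cycle with $3m$ nodes, with three terminals in each net, for which $u_{LP}=0$ and $u^*\ge s/91-1$.

*Proof*

Define three orders on $m$ nets. Split the nets into thirds $X,Y,Z$ and list them as $XYZ$, $YZX$ and $ZXY$. Each order applies its own rule recursively inside each third.

Divide the cycle into three zones of $m$ consecutive nodes. Each net has one terminal in each zone. Clockwise, the terminals follow the first order in zone 1, the reverse of the second order in zone 2, and the third order in zone 3. Let $P_i$ be the clockwise arc from the first terminal of net $i$ to the second, and $P_i'$ the arc from the second to the third. The fractional routing omits $P_i$ or $P_i'$, each with value $1/2$. Set $c_e=\lceil f_e\rceil$.

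Suppose a routing has traffic at most $f+\Delta$. Put $\chi_i=1$ if $T_i$ omits an edge of $P_i$, and $\chi_i=-1$ otherwise. No tree omits edges of both arcs, so

$$\chi(\{i:e\in P_i\})-\chi(\{i:e\in P_i'\})\ge-2\Delta\qquad\text{for all }e.$$

The edges between zones show that the total of $\chi$ is at most $2\Delta$ in absolute value. The other edges then show that every prefix sum in each order is at least $-4\Delta$.

For a block $X$ of the recursion, let $S(X)$ be the sum of its three smallest prefix sums, one for each order, minus $\frac32\chi(X)$. The empty prefix is allowed. If a third $Y$ of $X$ has cyclic predecessor $Y^-$ and successor $Y^+$, then

$$S(X)\le S(Y)+\tfrac12\big(\chi(Y^-)-\chi(Y^+)\big).$$

Let $\theta$ be the difference between the largest and smallest sums of the thirds. Some $Y$ has $S(X)\le S(Y)-\theta/4$, and every $Y$ has $|\chi(Y)|\le|\chi(X)|/3+\theta$.

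Descend in this way to a single net, where $S\le0$. Every block sum is odd, so the $s$ values of $\theta$ add up to at least $(2s-2\Delta)/3$. For the whole set of nets this gives $-15\Delta\le S\le-(2s-2\Delta)/12$. Thus $\Delta\ge s/91$. □

## 3. Three tools

We first indicate how the tools will be used. Trees are cut at rows and columns with spacing $r$ and a random offset, and the parts are rerouted between the cuts. A box of side $r$ has $O(r^2)$ edges, so only about $r^2$ rounding decisions matter in it (section 3.2). Random signs leave errors of order $r$ along the cutting lines, and an edge lies on these lines with probability $1/r$. This alone would cost at least a constant at every scale. Planarity saves a power of $\log r$ (section 3.3), which makes the sum over all scales converge. Section 3.1 provides signs that behave like random signs in all boxes at once.

### 3.1. BALANCING IN MANY SEMINORMS

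We use the method by which Guo et al. [11], building on Smirnov and Vershynin [24], proved the Komlós conjecture. We quote it in the form given by Karingula and Lovett [13, lemma 1.4].

*Let $P$ be a finitely supported distribution on a Euclidean space, and let $v_i$ be finitely many vectors. Suppose the total variation distance between $P$ and its translate by $6v_i$ is at most $1/3$ for each $i$. Then there are signs $\sigma_i$ such that the mean of $P$ plus $\sum\sigma_iv_i$ lies in the convex hull of the support of $P$.*

The following consequence extends the symmetric case of Banaszczyk's theorem [5] to many seminorms. It uses the product argument of [13].

**PROPOSITION 3.1.1**

Let $\|\cdot\|_B$ be seminorms on finitely many Euclidean spaces, and let $Z_B$ be a standard Gaussian vector in space $B$. Let $v_i=(v_{iB})_B$ be finitely many vectors with $\sum_B|v_{iB}|^2\le1$. Then there are signs $\sigma_i$ with

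$$\Big\|\sum_i\sigma_iv_{iB}\Big\|_B\le100\,\mathbb E\|Z_B\|_B\qquad\text{for all }B.$$

*Proof*

By continuity, assume that the seminorms are norms and the vectors are rational. Scale the norms so that $\mathbb E\|Z_B\|_B=1$. A supporting linear functional then shows that $\|v\|_B\le\sqrt{\pi/2}\,|v|$.

Let $\gamma_B$ be the Gaussian density, and define

$$\psi_B(x)=a_B\,\gamma_B(x)^{1/2}\max\{0,\,3-\|x\|_B\},\qquad\text{where }\int\psi_B^2=1.$$

Jensen's inequality gives $a_B\le1/2$. The function $\psi_B$ is Lipschitz with compact support, and almost everywhere

$$|\partial_v\psi_B|\le a_B\gamma_B^{1/2}\big(\tfrac32|\langle x,v\rangle|+\|v\|_B\big).$$

Hence $\|\partial_v\psi_B\|_{L^2}\le\frac32|v|$. The same bound holds for $\psi=\prod_B\psi_B$, because $\int\psi_B\,\partial_v\psi_B=0$ removes the cross terms. By Cauchy–Schwarz, translation by $v$ moves the density $\psi^2$ by at most $\|\psi(\cdot+v)-\psi\|_{L^2}\le\frac32|v|$ in total variation.

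Round a sample from $\psi^2$ to a fine cubic lattice containing all the vectors $6v_i/27$. The resulting distribution has finite support and mean zero, and these vectors move it by at most $1/3$. On its support, $\|x_B\|_B\le3.5$ for all $B$. Now apply the quoted lemma to the vectors $v_i/27$. □

### 3.2. A SMALL ABSORBING SET

The next statement is a weighted variant of the volumetric spanners of Hazan and Karnin [12].

**PROPOSITION 3.2.1**

Let $0<\eta\le1$. For $i$ in a finite set $I$, let $x_i\in\mathbb R^D$, let $0<m_i\le1$, and let $y_i$ be a vector in another Euclidean space with $|y_i|^2\le m_i$. Then there is a set $F\subseteq I$ with $\sum_{l\in F}m_l\le4D/\eta^2$, and for each $i\notin F$ a vector $\alpha_i\in\mathbb R^F$, such that

$$x_i=\sum_{l\in F}\alpha_{il}x_l,\qquad|\alpha_i|^2\le2\eta^2m_i,\qquad\Big|\sum_{l\in F}\alpha_{il}y_l\Big|\le4\sqrt{m_i}. \tag{3.1}$$

*Proof*

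We may assume that the $x_i$ span $\mathbb R^D$. Let $v_i=(x_i,y_i)$, let $J$ be the projection on the $y$-coordinates, and put

$$M_F=\sum_{l\in F}v_lv_l^{\mathsf T}+4\eta^{-2}J.$$

Choose $F$ to maximize $\det(M_F)\exp(-\eta^2\sum_Fm_l)$. Then $M_F$ is nonsingular, since $M_I$ is. The formula for a least norm solution gives

$$q_i:=v_i^{\mathsf T}M_F^{-1}v_i=\min\Big\{|\alpha|^2+|z|^2:\ \sum_{l\in F}\alpha_lv_l+(0,2z/\eta)=v_i\Big\}. \tag{3.2}$$

Adding $i\notin F$ multiplies the determinant by $1+q_i$. Thus $q_i\le e^{\eta^2m_i}-1\le2\eta^2m_i$, and the minimizer in (3.2) satisfies (3.1).

Deleting $l\in F$ multiplies the determinant by $1-q_l$, so $q_l\ge\eta^2m_l/2$. Let $X$ and $Y$ have columns $x_l$ and $y_l$ for $l\in F$. Let $\Pi$ project $\mathbb R^F$ on the row space of $X$. For $i=l$ in (3.2), take $\alpha=\Pi e_l$ and $z=\frac\eta2Y(e_l-\Pi e_l)$. Summing over $l$ gives

$$\frac{\eta^2}2\sum_Fm_l\le\sum_Fq_l\le D+\frac{\eta^2}4\sum_Fm_l.$$

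This proves the bound on $F$. □

### 3.3. DISTANCES IN A PLANAR GRAPH

Let $\Lambda$ be a connected subgraph of a planar graph $Q$, and let $d\ge0$ be lengths. For an integer $h\geq 0$ and nodes $a,b$ of $\Lambda$, let $\overline d(a,b)$ be the least length of an $a$–$b$ walk in $Q$ that makes at most $h$ steps on edges outside $\Lambda$. Define $\underline d(a,b)$ in the same way with $2h$ steps. Thus $\underline d\le\overline d$.

Suppose $\Lambda$ has at most $p=2^\lambda$ nodes, where $\lambda\ge2$ is an integer. List them in depth-first order of a fixed spanning tree, repeating the last node to obtain $p$ entries. A node is identified with its first position, and functions of two nodes are written as $p\times p$ matrices. For such a matrix $X$, let $RX$ be the vector of its sums over all products of two dyadic intervals.

**PROPOSITION 3.3.1**

For each $p$, there is a seminorm $\|\cdot\|_*$ on $p\times p$ matrices with the following properties.

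(a) Let $\omega$ range over at most $p^2$ values, and let $\sum_i\|X_{i\omega}\|_1^2\le S$ for each $\omega$. For independent standard normal variables $Z_i$,

$$\mathbb E\max_\omega\Big\|\sum_iZ_iX_{i\omega}\Big\|_*=O(\lambda^{-5}\sqrt S).$$

(b) For all $Q,\Lambda,h,d$ as above, there is a matrix $g$ with $\underline d\le g\le\overline d$ such that, for every $X$,

$$|\langle X,g\rangle|\le O(d(\Lambda))\big(\|X\|_*+p^{1/8}\|RX\|_\infty\big).$$

The proof uses a result of Alon et al. [3], whose argument we recall. A family of partially defined 0–1 functions *shatters* a set if every 0–1 pattern on that set occurs in the family.

**PROPOSITION 3.3.2**

If a family of partial functions on $m\ge2$ points shatters no five points, its members can be extended to total functions so that only $\exp(O(\log^2m))$ distinct extensions occur.

*Proof*

The family shatters $O(m^4)$ sets, counting the empty set. For any point, a family shatters at least as many sets as its two subfamilies with values 0 and 1 at that point, counted together.

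To extend a member, scan the points in order, starting with the whole family. At each point, predict the value whose subfamily shatters more sets, with ties going to 0. Output the prediction unless the member has the opposite value. In that case, output the opposite value and pass to its subfamily. Each such exception at least halves the number of shattered sets. There are therefore $O(\log m)$ exceptions, and their positions determine the output. □

*Proof of proposition 3.3.1*

If $d(\Lambda)=0$, take $g=0$. Otherwise scale so that $2d(\Lambda)=1$. Place the listed nodes at $0=x_1\le\dots\le x_p\le1$, with gaps equal to the lengths of the tree paths between consecutive nodes. Both $\underline d$ and $\overline d$ lie in $[0,1]$. Each changes by at most $|x_a-x_{a'}|$ when an argument $a$ is replaced by $a'$.

Let $\kappa=\lambda^{13}$, and let $\ell_0$ be the least power of two with $\ell_0\ge p^{1/20}$. Below, $\ell$ ranges over the powers of two from $\ell_0$ on.

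*Step 1. Approximation at precision $1/\ell$.* Divide $[0,1]$ into $\ell$ equal cells and choose a representative node in each occupied cell. Group the cells into runs of $\kappa$ consecutive cells, the last possibly shorter.

Fix a run that contains a representative $a_0$. For every representative $b$, put $o_b=\lfloor\ell\,\overline d(a_0,b)\rfloor-\kappa$. Every representative $a$ in the run satisfies $o_b\le\ell\,\overline d(a,b)\le o_b+2\kappa+1$. For these $a$ and for $\theta\in\{0,\dots,2\kappa+1\}$, define

$$\varphi_b(a,\theta)=\begin{cases}0&\text{if }\ell\,\overline d(a,b)\le o_b+\theta,\\1&\text{if }\ell\,\underline d(a,b)>o_b+\theta,\\\text{undefined}&\text{otherwise.}\end{cases}$$

We claim that the functions $\varphi_b$ shatter no five points. The argument adapts those of Li and Parter [17] and Le and Wulff-Nilsen [15] for ordinary distances.

Suppose that $(a_1,\theta_1),\dots,(a_5,\theta_5)$ are shattered. For each pair of these points, choose $b$ with $\varphi_b=0$ on the pair and $\varphi_b=1$ on the other three. Join the two nodes of the pair through $b$ by walks that attain $\overline d$. This draws $K_5$ in the plane. By the Hanani–Tutte theorem [25], the curves of two disjoint pairs meet. Say that the walk from $a_1$ to $b$ meets the walk from $a_2$ to $b'$. Exchanging their tails gives

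$$\underline d(a_1,b')+\underline d(a_2,b)\le\overline d(a_1,b)+\overline d(a_2,b')\le(o_b+o_{b'}+\theta_1+\theta_2)/\ell.$$

This contradicts $\varphi_{b'}(a_1,\theta_1)=\varphi_b(a_2,\theta_2)=1$, and the claim follows.

Extend the functions by proposition 3.3.2. Let $\theta(a,b)$ be the least $\theta$ for which the extension of $\varphi_b$ vanishes at $(a,\theta)$. Put $\gamma_\ell(a,b)=(o_b+\theta(a,b))/\ell$. Then $\underline d\le\gamma_\ell\le\overline d+1/\ell$ on pairs of representatives. Make $\gamma_\ell$ constant on each product of cells. Every entry of $\gamma_\ell$ is now within $3/\ell$ of the interval $[\underline d,\overline d]$.

*Step 2. Counting.* Let $\ell\le2p^2$. The matrix $\gamma_\ell$ is determined by three items:

- the division of the list into cells, which takes $O(\ell\lambda)$ bits;
- for each run, a table of $\exp(O(\log^2\kappa))$ vectors $\theta(\cdot,b)$, each of $O(\kappa\log\kappa)$ bits;
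- for each run and each $b$, the number $o_b$ and a position in the table, which take $O(\lambda)$ bits.

Since $\exp(O(\log^2\kappa))=O(\ell_0)$, there are $O(\ell/\kappa)$ runs and each table takes $O(\ell)$ bits. The total is $O(\ell^2\lambda/\kappa)$ bits, whatever $Q,\Lambda,h$ and $d$ may be.

*Step 3. Chaining.* Put $g_{\ell_0}=\gamma_{\ell_0}$. Entry by entry, let $g_{2\ell}$ be the number closest to $\gamma_{2\ell}$ among those within $3/\ell$ of $g_\ell$. By induction, $g_\ell$ is within $3/\ell$ of $[\underline d,\overline d]$. Indeed, the permitted range for $g_{2\ell}$ contains a point of that interval, and $g_{2\ell}$ lies between this point and $\gamma_{2\ell}$. Hence $g=\lim g_\ell$ satisfies $\underline d\le g\le\overline d$.

Let $\mathcal H_\ell$ be the set of all matrices $\ell(g_{2\ell}-g_\ell)$ that can arise. Their entries are multiples of $1/2$ in $[-3,3]$, so $\log|\mathcal H_\ell|=O(p^2)$. Each is determined by $\gamma_{\ell_0},\dots,\gamma_{2\ell}$, so $\log|\mathcal H_\ell|=O(\ell^2\lambda/\kappa)$ for $\ell\le p^2$. Define

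$$\|X\|_*=\sum_\ell\frac1\ell\max_{H\in\mathcal H_\ell}|\langle X,H\rangle|.$$

The matrix $g_{\ell_0}$ has bounded entries and is constant on each of $\ell_0^2$ rectangles. These split into $O(\ell_0^2\lambda^2)=O(p^{1/8})$ dyadic rectangles. This proves (b).

By the usual bound for a maximum of normal variables, the expectation in (a) is at most

$$O(\sqrt S)\Big(\sum_{\ell\le p^2}\sqrt{\lambda/\kappa}+\sum_{\ell>p^2}p/\ell\Big)=O(\lambda^{-5}\sqrt S).\qquad\square$$

## 4. The rounding step

From now on, $G$ is the $n\times n$ grid.

### 4.1. JOINTS, PIECES AND LINKS

We cut walks along randomly shifted lines, a device familiar from Arora [4]. A *level* is an integer $j\ge0$ with $4^j\le n$. For $0\le\tau<4^j$, the *mesh* $M_j(\tau)$ is the union of the rows and columns whose index is $\tau$ modulo $4^j$. Each edge lies in exactly one mesh of each level.

A *joint* of level $j$ is a map $y$ that assigns to each $\tau$ a node of $M_j(\tau)$. A single node is a joint of level 0. A path of diameter at least $4^j$ meets every mesh of level $j$, and its first node on each mesh defines a joint.

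A *label* is a uniform random integer modulo a fixed power of two that is at least $n$. Two independent labels give a uniform shift

$$\tau_j(\beta,\beta')=(\beta\bmod2^j)+2^j(\beta'\bmod2^j).$$

A *piece* $\pi$ of level $j$ consists of joints $y,y'$ of levels $j,j'$, where $|j-j'|\le1$, and a randomly chosen walk

$$\text{from }\ y(\tau_j(\beta,\beta'))\ \text{ to }\ y'(\tau_{j'}(\beta',\beta'')). \tag{4.1}$$

Here $\beta,\beta',\beta''$ are independent labels, and the walk may depend on further random choices. We call $\beta'$ the label of the piece. The other two will be the labels of its neighbors. Since the two shifts share $\beta'$, the pair of shifts takes at most $8^{j+1}$ values.

The *traffic* $x(\pi)\in\mathbb R^E$ gives the expected number of times each edge is traversed. The piece is *$(A,h)$-bounded* if its walk always has at most $h$ edges and stays within distance $A4^j$ of a fixed node, its *center*.

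A *link* for $\pi$ is a random path with the ends (4.1). It is determined by the three labels and by a private random choice independent of them. It has the level of $\pi$, and its traffic is defined in the same way.

### 4.2. HALVING

Consider finitely many independent random variables, each with finitely many values and each having one of six colors. A *term* is a function of some variables of distinct colors, whose values are nonnegative measures on a finite set. Given finitely many terms, let $\mu$ be the expectation of their sum.

We fix the variables by the method of Lovász et al. [18]. After an arbitrarily small change in $\mu$, all probabilities are dyadic. Treat the colors one at a time. Suppose the probabilities for the current color are multiples of $\epsilon$, a power of $1/2$ less than 1. For each variable of that color, pair up the values whose probabilities are odd multiples of $\epsilon$. In each pair $i$, move probability $\epsilon$ from one value to the other, according to a sign $\sigma_i$. Then double $\epsilon$ and repeat. Over the whole process, both $\sum\epsilon$ and $\sum\sqrt\epsilon$ are $O(1)$.

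For pair $i$, take the sum of the terms involving its variable. Let $\nu_i^+$ and $\nu_i^-$ be the conditional expectations of this sum, given the two values. A term involves at most one variable of the current color, so

$$\mu_{\rm new}=\mu+\epsilon\sum_i\sigma_i(\nu_i^+-\nu_i^-),\qquad\epsilon\sum_i(\nu_i^++\nu_i^-)\le\mu. \tag{4.2}$$

### 4.3. REPLACING PIECES BY LINKS

**PROPOSITION 4.3.1**

Suppose each value of each term is a weighted family of $(A,h)$-bounded pieces of level at least $j_0$. Suppose that for every variable, outcome and level, the pieces of that level in the terms involving that variable have total weight at most $K$. Let $f$ be the expected weighted traffic of all the pieces.

Then there is an outcome of the variables, and a link for each resulting piece, such that the weighted traffic of the links on each edge $e$ is at most

$$f_e+O\big(K/(j_0+1)^2\big).$$

A link of level $j$ has at most $2h+O(4^j)$ edges and stays within distance $O(4^j)$ of the center of its piece. The implied constants depend only on $A$.

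*Proof*

Scale the weights so that $K=1/2$.

*Step 1. A cost for each piece.* Consider a piece with joints of levels $j,j'$, and put $r=4^j$. Choose a node $o$ within distance $r$ of its center, with both coordinates divisible by $r$. Call $(j,j',o)$ the *type* of the piece. Its *box* $Q$ is the part of $G$ within distance $(A+4)r$ of $o$. The box has $D=O(r^2)$ edges. Each edge lies in the boxes of $O(1)$ types of each level.

Fix a type. For each possible pair of shifts $\omega=(\tau,\tau')$, let $\Lambda_\omega$ be the part of $M_j(\tau)\cup M_{j'}(\tau')$ in $Q$. It consists of $O(1)$ full rows and columns of $Q$, with at least one of each. Hence it is connected. Also,

$$\mathbb E_\omega\,d(\Lambda_\omega)\le5\,d(Q)/r. \tag{4.3}$$

Choose $p=2^\lambda=O(r)$ so that $p\ge4r$ and every $\Lambda_\omega$ has at most $p$ nodes. Then $\lambda\ge2(j+1)$, and $\omega$ takes at most $8r^{3/2}\le p^2$ values.

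Given $d\ge0$, let $g_\omega$ be the matrix from proposition 3.3.1(b) for $Q$ and $\Lambda_\omega$. Define

$$\Phi_d(\pi)=\mathbb E_\omega\,g_\omega\big(y(\tau),y'(\tau')\big).$$

Since $g_\omega\le\overline d$, we have

$$\Phi_d(\pi)\le d\cdot x(\pi). \tag{4.4}$$

Call a link *admissible* if, for each $\omega$, its paths lie in $Q$ and have at most $2h$ edges outside $\Lambda_\omega$. Such links satisfy the stated bounds on size and position. Since $g_\omega\ge\underline d$, some admissible link has expected length at most $\Phi_d(\pi)$.

Let $X_\omega(\pi)$ be the matrix with a single 1, in position $(y(\tau),y'(\tau'))$. Extend $x$, $\Phi_d$ and $X_\omega$ linearly to signed measures $\nu$ on the pieces of this type. Let $R\nu$ list all the vectors $RX_\omega(\nu)$. A position lies in $(\lambda+1)^2$ dyadic rectangles, so

$$|R\nu|\le L\|\nu\|_1,\qquad\text{where }L=\sqrt8\,r^{3/4}(\lambda+1).$$

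Proposition 3.3.1(b) and (4.3) give, for all $d\geq 0$,

$$|\Phi_d(\nu)|\le O\Big(\frac{d(Q)}r\Big)\Big(\max_\omega\|X_\omega(\nu)\|_*+r^{1/8}\|R\nu\|_\infty\Big). \tag{4.5}$$

*Step 2. Marking.* Run the halving process. We maintain a decomposition $\mu=\mu^0+\mu^1$ into nonnegative *unmarked* and *marked* parts, starting with $\mu^1=0$. We control the potential

$$\Psi_d=d\cdot x(\mu^0)+\Phi_d(\mu^1)$$

for all $d\ge0$ at once. None of the choices below depends on $d$.

Consider one halving step, and restrict all measures to one type. Let $m_i=\|\nu_i^++\nu_i^-\|_1$, and let $I$ be the set of pairs with $m_i>0$. For a fixed pair, the numbers $m_i$ add up to at most 1 over the types of any one level.

Split $\nu_i^\pm=\rho_i^\pm+\zeta_i^\pm$, piece by piece, in the proportion $\mu^0:\mu^1$. Write $\rho_i=\rho_i^+-\rho_i^-$ and $\zeta_i=\zeta_i^+-\zeta_i^-$. Apply proposition 3.2.1 with

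$$x_i=x(\rho_i),\qquad y_i=R\rho_i/L,\qquad\eta=1/(400\lambda).$$

This gives $F$ and the vectors $\alpha_i$. For $i\in F$, put $\alpha_i=0$ and $\zeta_i'=\zeta_i+\rho_i$. For $i\notin F$, put $\zeta_i'=\zeta_i$.

Once the signs are chosen, we mark the contribution of the pairs in $F$:

$$\mu^0_{\rm new}=\mu^0-\epsilon\sum_{l\in F}(\rho_l^++\rho_l^-)+\epsilon\sum_{i\notin F}\sigma_i\rho_i,$$

$$\mu^1_{\rm new}=\mu^1+\epsilon\sum_{l\in F}(\rho_l^++\rho_l^-)+\epsilon\sum_i\sigma_i\zeta_i'.$$

By (4.2), both measures are nonnegative and their sum is $\mu_{\rm new}$. Define

$$\bar\alpha_l=\sum_i\sigma_i\alpha_{il},\qquad\nu=\sum_i\sigma_i\zeta_i'+\sum_{l\in F}\bar\alpha_l\rho_l.$$

Let $\Theta=d\cdot x-\Phi_d$, which is nonnegative on nonnegative measures by (4.4). By (3.1), we have $\sum_{i\notin F}\sigma_ix(\rho_i)=\sum_F\bar\alpha_lx(\rho_l)$. This type therefore changes $\Psi_d$ by

$$\epsilon\,\Phi_d(\nu)-\epsilon\sum_{l\in F}\big[(1-\bar\alpha_l)\Theta(\rho_l^+)+(1+\bar\alpha_l)\Theta(\rho_l^-)\big]. \tag{4.6}$$

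The change is at most $\epsilon\,\Phi_d(\nu)$ provided that all $|\bar\alpha_l|\le1$.

*Step 3. Choosing the signs.* For each type, give pair $i\in I$ the following components, all divided by $\lambda$. Pairs outside $I$ get zero.

- The vector $(\sqrt{m_i}\,e_i,\ \alpha_i/\eta)$ in $\mathbb R^I\times\mathbb R^F$. This space has the seminorm

$$(v,v')\mapsto\max_\omega\Big\|X_\omega\Big(\sum_i\frac{v_i}{\sqrt{m_i}}\zeta_i'+\eta\sum_lv'_l\rho_l\Big)\Big\|_*.$$

- Each coordinate of $\alpha_i/\eta$, each coordinate of $R(\zeta_i'+\sum_l\alpha_{il}\rho_l)/L$, and the total signed mass of $\zeta_i'$. Each of these has its own one-dimensional space.

By (3.1) and $\|\zeta_i'\|_1\le m_i$, the squared norm of these components is at most $(3+2+25+1)m_i/\lambda^2$. Summed over all types, it is at most $\sum_j31/(4(j+1)^2)<16$.

Proposition 3.1.1 now gives one choice of signs for all types. The one-dimensional spaces yield

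$$|\bar\alpha_l|\le400\lambda\eta=1,\qquad\|R\nu\|_\infty\le400\lambda L. \tag{4.7}$$

They also show that the marked mass of the type grows by at most $\epsilon(4D/\eta^2+400\lambda)$. Hence this mass is $O(r^2\lambda^2)$ throughout the process.

By (4.2), $\epsilon\sum_i\|\zeta_i\|_1$ is at most the marked mass. For the remaining seminorm, proposition 3.3.1(a) therefore applies with

$$S=\sum_i\frac{\|\zeta_i'\|_1^2}{m_i}+\eta^2\sum_F\|\rho_l\|_1^2\le\sum_i\|\zeta_i\|_1+2\sum_Fm_l=O(r^2\lambda^2/\epsilon).$$

We obtain

$$\max_\omega\|X_\omega(\nu)\|_*=O(\lambda\cdot\lambda^{-5}\sqrt S)=O(r\lambda^{-3}/\sqrt\epsilon). \tag{4.8}$$

*Step 4. Summing the errors.* By (4.5)–(4.8), one type in one step increases $\Psi_d$ by at most

$$O\big(\sqrt\epsilon\,\lambda^{-3}+\epsilon\,r^{-1/8}\lambda^2\big)\,d(Q)=O\big(\sqrt\epsilon\,(j+1)^{-3}\big)\,d(Q).$$

Sum over all steps and types. The final measure $\mu$ belongs to a single outcome, and by (4.4),

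$$\Phi_d(\mu)\le\Psi_d\le\sum_ed_e(f_e+\Delta)\quad\text{for all }d\ge0,\qquad\text{where }\Delta=O\big((j_0+1)^{-2}\big).$$

The weighted traffic vectors of the families of admissible links for this outcome form a polytope. For each $d\ge0$, step 1 gives a point of the polytope of length at most $\Phi_d(\mu)$. By the separation theorem, some point of the polytope is at most $f_e+\Delta$ in every coordinate. □

## 5. Obtaining the routing

We first choose the trees and replace them by chains of links. We then shorten the links repeatedly. Short links near the ends of a chain are left untouched until their scale is reached, so that their error is not paid in every round.

### 5.1. GATES

A *gate* of level $j$ is a path that leaves a node, its *base*, and stops when it first reaches distance $3\cdot4^j$ from the base. It has diameter at most $6\cdot4^j$ and fewer than $49\cdot16^j$ edges.

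A gate defines two joints of level $j$. One comes from the part up to the first node at distance $4^j$ from the base. The other comes from the part starting at the last node at distance $2\cdot4^j$. The values of the two joints are always at least $4^j$ apart.

Suppose a walk contains a sequence of non-overlapping gates, each traversed in either direction, with consecutive levels differing by at most one. Their joints cut the walk into pieces. Each piece receives an independent label, and each joint is placed by the labels on its two sides, as in (4.1). Cutting does not change the total traffic.

A piece between the two joints of one gate is called *firm*, and so is any link for it. Firm and non-firm pieces alternate. The ends of a firm link of level $j$ are at least $4^j$ apart.

To *fill a path $P$ from level $j$*, proceed as follows.

Step 1. If $P$ has diameter at most $12\cdot4^j$, stop.

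Step 2. Cut a gate of level $j$ from each end of $P$, based at that end. Replace $P$ by the part between the gates, increase $j$ by one, and go to step 1.

The two gates in step 2 exist. They do not overlap, since otherwise $P$ would have diameter at most $12\cdot4^j$.

We fill $P$ only when it lies between two gates of level $j-1$, or when $j=0$ and its end nodes serve as joints. In both cases there are $O(1)$ pieces of each level. A piece of level $i$ lies in a fixed subwalk of diameter at most $60\cdot4^i$, on which we choose its center.

### 5.2. CHOOSING THE TREES

We may assume that every leaf of a tree in the fractional routing is a terminal. Splitting such a tree at its terminals and branch nodes gives at most $2t$ paths, called *segments*. Fill each segment from level 0.

For net $i$, take one variable, which selects $T$ with probability $z_{iT}$. Its term consists of the pieces of $T$, each with weight $\delta_i$. Apply proposition 4.3.1 with $A=60$, $h=n^2$, $j_0=0$ and $K=O(t)$. We obtain one tree for each net, and links for its pieces, with total weighted traffic at most

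$$f_e+O(t). \tag{5.1}$$

A segment with ends $v,v'$ has now become a *chain* of links $L_1,\dots,L_q$, which keeps the weight of its net. Let $\xi_l$ consist of the label $\beta_l$ and the private choice of $L_l$. These variables are independent, and $L_l$ is determined by $\beta_{l-1},\xi_l,\beta_{l+1}$. No labels are needed beyond the ends, since the end joints have level 0. For every outcome, the chain is a walk from $v$ to $v'$.

In this *initial chain*, $L_{2j+2}$ is the firm link of the gate of level $j$ on the side of $v$. The links $L_1,\dots,L_{2j+2}$ lie within distance $O(4^j)$ of $v$. Being paths, they have $O(16^j)$ edges each. The same holds on the side of $v'$.

Let $C_0$ be a sufficiently large absolute constant. A chain has *order* $s$ if the following hold.

(i) Its initial chain has gates of level $s$, and its first $2s+1$ and last $2s+1$ links are those of the initial chain.

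(ii) Every other link always has at most $C_016^s$ edges and, if firm, has level at least $s$.

(iii) Among any three consecutive links, at least one is firm.

An initial chain whose highest gates have level $s$ is assigned order $s$. An initial chain without gates is a single link with $O(1)$ edges, and we leave it alone until section 5.4.

### 5.3. SHORTENING THE LINKS

**PROPOSITION 5.3.1**

Let $s\ge2$. Any family of chains of order $s$, with weights at most 1, can be replaced by chains of order $s-2$ with the same ends, so that the weighted traffic on each edge increases by $O(s^{-2})$.

*Proof*

For each chain, write $l^*=q+1-l$. We keep the first and last $2s-3$ links. The joints at their inner ends have level $s-2$. We will fix the variables $\xi_l$ with $2s-1\le l\le(2s-1)^*$. These determine the links $L_{2s},\dots,L_{(2s)^*}$. For each of their outcomes, we define new pieces as follows.

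*Step 1. Main gates.* Each firm link among $L_{2s},\dots,L_{(2s)^*}$ has ends at least $4^{s-1}$ apart. It therefore begins with a gate of level $s-2$, which we call a *main gate*. In particular, $L_{2s}$ and $L_{(2s)^*}$ have main gates.

*Step 2. Pieces between main gates.* By (ii) and (iii), the walk between two consecutive main gates has $O(C_016^s)$ edges. Remove cycles to make it a path. Put $h_0=49\cdot16^{s-2}$. While more than $2h_0$ edges remain, skip $h_0$ edges and cut off a gate of level $s-2$. This is possible because a path with more than $h_0$ edges cannot stay within distance $3\cdot4^{s-2}$ of its first node.

We are left with $O(C_0)$ paths of at most $2h_0$ edges, each between two gates of level $s-2$. Fill each of them from level $s-1$. Every resulting piece has at most $4h_0$ edges, and its level $j$ satisfies $j\ge s-2$ and $4^j\le2h_0$. These pieces, and the firm pieces of the main gates, receive fresh labels.

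*Step 3. End pieces.* One more piece starts at the inner joint of $L_{2s-3}$. It follows $L_{2s-2}$, $L_{2s-1}$ and the first main gate up to its first joint. It keeps the label $\beta_{2s-2}$, so its ends have the form (4.1). The piece at the other end starts at the last joint of the last main gate. It follows the rest of $L_{(2s)^*}$ and the next two links, and keeps the label $\beta_{(2s-2)^*}$.

The end pieces have level $s-2$ and use only links of the initial chain. They lie within distance $O(4^s)$ of $v$ or $v'$ and have $O(16^s)$ edges.

*Step 4. Rounding.* All the new pieces are $(A,h)$-bounded with $A=O(1)$ and $h=O(16^s)$, where the constants do not depend on $C_0$. Their expected traffic is at most that of the links they replace.

The pieces from the first joint of one main gate to the first joint of the next form one term. The remaining pieces form one term at each end. A term depends on at most four consecutive links among those being fixed, and so on at most six consecutive variables. Color $\xi_l$ by $l\bmod6$. Each variable occurs in $O(1)$ terms, and each term has $O(C_0)$ pieces of each level.

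Apply proposition 4.3.1 to all the chains together, with $j_0=s-2$ and $K=O(C_0)$. The traffic increases by $O(s^{-2})$. The new links have $O(16^{s-2})$ edges, with a constant independent of $C_0$. Thus (ii) holds for order $s-2$ if $C_0$ is large enough. Condition (i) holds by construction. The new links alternate between non-firm and firm, as do the retained ones, so (iii) holds as well. □

### 5.4. PROOF OF THEOREM 2.2.1

Start with the chains of section 5.2. For $s$ decreasing from the largest order to 2, apply proposition 5.3.1 to all chains whose current order is $s$. Since $\sum s^{-2}$ converges, the traffic still satisfies (5.1). Every link now has $O(1)$ edges.

Finally, fix all the variables by halving. Take each link as a term whose value is its weighted traffic, and color the variables of each chain by their index modulo 3. A variable affects at most three links, so the vectors $\nu_i^+-\nu_i^-$ have norm $O(1)$. Proposition 3.1.1, with a one-dimensional space for each edge, gives signs that change each traffic by $O(\epsilon)$. The total change is $O(1)$.

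Each segment has been replaced by a fixed walk with the same ends. The walks of net $i$ form a connected subgraph containing $N_i$. Any spanning tree $T_i$ of this subgraph may be used, and (2.2) follows. □

## 6. Conclusions and further research

On a square grid with nets of bounded size, the explicit formulation determines the minimum excess capacity up to an additive constant. No stronger formulation can improve its bound by more than that constant. This agrees qualitatively with the computations in [6], although our constant is far larger than the gap of two observed there.

Several questions remain. The first is whether the routing can be found in polynomial time. Our proof uses proposition 3.1.1 and the seminorm of section 3.3, and we have no efficient procedure for either.

The second concerns the secondary objective of UGR, the total length for given edge lengths $w_e$. Inequality (2.2) bounds the increase in length only by $Ct\sum_ew_e$. Some increase is unavoidable. If the cycle of proposition 2.3.1 is placed on the boundary of a grid, with length zero there and positive lengths elsewhere, then every routing of length zero has logarithmic excess.

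The third concerns other graphs. We do not know whether the bound holds for long thin rectangles or for grids with several layers, where the $K_5$ argument fails. Proposition 2.3.1 rules out general planar graphs for $t\ge3$, but leaves the case $t=2$ open. We also do not know the best dependence on $t$.
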